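# THE COST OF USING ONLY PARETO DOMINANCE IN SMOOTH NONCONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic versions of direct multisearch (DMS) use the objective functions in only one way: they ask whether one evaluated point dominates another. We study how many evaluations a randomized algorithm restricted to such questions needs to return, with probability $2/3$, one $\epsilon$-critical point of $m$ objectives in $n$ variables. The objectives have Lipschitz gradients and may be nonconvex.

We propose a method that keeps dominated points, which DMS would discard, and uses them as references. For unconstrained problems with a compact level set of known size, it needs $O(mn^2\epsilon^{-2})$ evaluations, up to logarithms and problem constants. The exponent is thus independent of $m$.

Two natural changes bring $m$ back into the exponent, and we prove matching upper and lower bounds for both, for fixed $m\ge6$ and $n\ge4m$. If the point returned must equal or dominate the starting point, the optimal cost is of order $\epsilon^{-(m-2)/2}$, up to logarithms. Under bound constraints it is $\Theta(\epsilon^{-(m-1)/2})$, and for convex objectives this holds for every $m\ge2$. A by-product is that this last cost cannot be attained without a long list of points.

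**Key words.** Multiobjective optimization, derivative-free optimization, direct multisearch, Pareto dominance, worst-case complexity, lower bounds.

**AMS subject classifications.** 90C29, 90C56, 90C60.

## 1. Introduction.

Many methods for multiobjective optimization avoid aggregating the objectives by relying on Pareto dominance. Direct multisearch, introduced by Custódio, Madeira, Vaz, and Vicente [2], is a notable example. In the four variants compared in [2, Section 6.1], the objectives enter only through the filter that removes dominated points. These variants never use a function value, nor learn in which objective one of two incomparable points is better.

The difficulty with such information was pointed out in [2, Section 4.3]: the directions that improve all objectives may form an arbitrarily thin cone. The known worst-case bounds for DMS grow like $\epsilon^{-2m}$. They use sufficient decrease, and hence function values, and they assume that the poll directions approximate the criticality measure [1] (see [8] for line-search versions). An $O(\epsilon^{-2})$ bound is obtained in [1] by aggregating the objectives through their maximum. It is natural to ask how much of the dependence on $m$ is forced by dominance itself.

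For a single objective, comparisons are nearly as useful as values. Direct search with sufficient decrease needs $O(n^2\epsilon^{-2})$ evaluations [15], gradient directions can be estimated from comparisons [12, 13], and convex problems can be solved from them [5, 11]. These results rely on any two points being comparable. The scarcity of comparable pairs when $m$ is large is familiar in evolutionary computation [10], and Teytaud [14] gave lower bounds for comparison-based multiobjective methods. We know of no earlier upper or lower bounds for reaching criticality on smooth nonconvex problems from dominance alone.

Our answer is that the dependence of the exponent on $m$ is confined to finding one suitable dominated pair. After that, $O(\epsilon^{-2})$ evaluations suffice, up to logarithms. The table gives the exponents of $1/\epsilon$, with logarithms omitted. The lower bounds assume $n\ge4m$.

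| Setting | Point returned | Upper bound | Lower bound |
|---|---|---|---|
| Unconstrained, compact level set | $\epsilon$-critical | $2$ | not addressed |
| Unconstrained, compact level set | $\epsilon$-critical, and equal to or dominating the start | $\max\{2,\frac{m-2}{2}\}$ | $\frac{m-2}{2}$ |
| Bound constraints | $\epsilon$-critical | $\max\{2,\frac{m-1}{2}\}$ | $\frac{m-1}{2}$ |

We borrow the center of gravity method [7, 9], its combination with comparisons (done with ellipsoids in [5]), the randomized finite differences of Lee, Sidford, and Vempala [6], and the birthday argument.

Section 2 presents the algorithms and Section 3 illustrates them. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 collects final remarks, and two technical proofs are left to the Appendix.

We end the Introduction with terminology. The problem is to minimize $F=(f_1,\dots,f_m)^\top$ over $\Omega\subseteq\mathbb R^n$, with $m,n\ge2$. A point $x$ *dominates* $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. Norms are Euclidean unless indicated, and $\mathbf 1$ is the vector of ones. As in [3], criticality is measured by

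$$\chi(x)=\max\Big\{\min_i\,-\nabla f_i(x)^\top d:\ x+d\in\Omega,\ \|d\|\le1\Big\},$$

and $x$ is *$\epsilon$-critical* if $\chi(x)\le\epsilon$.

**Definition 1.1.** *A dominance algorithm evaluates points of $\Omega$ and compares pairs of evaluated points. A comparison reveals only whether the first dominates the second, the second dominates the first, or neither. The algorithm may be adaptive and randomized, and it returns one point. It solves a class of problems if, on each of them, this point is $\epsilon$-critical with probability at least $2/3$. It solves the class by descent if, with this probability, the point is $\epsilon$-critical and equals or dominates the starting point.*

Costs are worst-case counts, and arithmetic is not charged. Allowing infeasible points under an extreme barrier would add no information.

We use two classes, whose parameters are known to the algorithm. In both, the starting point is $0$ and the gradients are $L$-Lipschitz.

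- $\mathcal U(L,R,\eta)$: here $\Omega=\mathbb R^n$ and, for all $i$, $f_i(y)>f_i(0)$ when $\|y\|\ge R$ and $f_i(y)\ge f_i(0)+\eta$ when $\|y\|=R$, with $\eta>0$.
- $\mathcal C(L,G)$: here $\Omega=[-1,1]^n$ and $\|\nabla f_i\|\le G$ on $\Omega$.

Every unconstrained problem with Lipschitz gradients and the compact level set of [2, Assumption 4.1] belongs, after a translation, to some class $\mathcal U$.

## 2. Dominance algorithms with a list of references.

The algorithms are described on a box. The unconstrained case will be reduced to this one.

**Assumption 2.1.** *The set $\Omega$ is a box with sides of length at least $2$ and diameter at most $D$. On $\Omega$, the gradients are $L$-Lipschitz and bounded in norm by $G$. Also, $0<\epsilon\le\min\{G,L\}$.*

Let $\mathcal R$ be a nonempty list of evaluated points, called *references*. A point is *accepted* if it dominates all of them. For the analysis, define the levels and slacks

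$$r_i=\min_{y\in\mathcal R}f_i(y),\qquad s_i(x)=r_i-f_i(x).$$

An accepted point has nonnegative slacks, and a point with positive slacks is accepted.

Let $E=\{0,\pm e_1,\dots,\pm e_n\}$. The *frame* $(w;\rho)$ is the set $w+\rho E$, and it is accepted if all its points are. By Taylor's theorem, an accepted frame satisfies

$$s_i(w)\ \ge\ \rho\|\nabla f_i(w)\|_\infty-L\rho^2/2\qquad\text{for all } i.\tag{2.1}$$

The first algorithm estimates the gradient direction of some objective, whose index remains unknown. Its parameters are positive and satisfy

$$\gamma\le G,\quad \nu\le\tfrac1{100},\quad T\le\min\Big\{\frac14,\frac{\nu\gamma}{L}\Big\},\quad \tau_0=\frac{\gamma T}{2GD},\quad \iota=2\nu\tau_0^2.\tag{2.2}$$

We write $\Omega_T=\{x:x+[-3T,3T]^n\subseteq\Omega\}$.

**Algorithm 2.1 (Probe at $z$).**

**Initialization.** Given are $z\in\Omega_T$, a list $\mathcal R$, and an *anchor* $a\in\Omega_T$ whose frame $(a;T)$ is accepted.

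1. **Reference step** (if $(z;T)$ is accepted). Pick $y\in\mathcal R$ and let $y(\tau)=y+\tau(z-y)$. The frame is accepted by $\mathcal R\cup\{y(0)\}$ and not by $\mathcal R\cup\{y(1)\}$. Bisect to find $\tau<\tau'\le\tau+\iota$ with acceptance at $\tau$ and not at $\tau'$. Choose $e\in E$ such that $z+Te$ does not dominate $y(\tau')$. Add $y(\tau)$ to $\mathcal R$, set $(w;\rho)=(z;T)$, and make $z$ the anchor.
2. **Contraction step** (otherwise). Consider the frames $(a+\tau(z-a);\tau T)$ for $\tau\in[\tau_0,1]$. If the one at $\tau_0$ is not accepted, return $g=0$. Otherwise bisect to find $\tau<\tau'\le\tau+\iota$ with acceptance at $\tau$ and not at $\tau'$. Let $(w;\rho)$ be the frame at $\tau$, and let $e\in E$ give a rejected point of the frame at $\tau'$.
3. **Normal step.** Draw $\xi$ uniformly in $[0,1/(8n)]^n$. Set $v_0=e+\xi$ and $v_j=v_0+\sqrt\nu\,e_j$ for $j=1,\dots,n$. For each $j\ge0$, bisect $[1/2,2]$ down to length at most $\nu$, making the midpoint $t$ the upper endpoint if $w+\rho v_j/t$ is accepted and the lower endpoint otherwise. Call the final upper endpoint $t_j$. Return $g$ with components $g_j=(t_j-t_0)/\sqrt\nu$.

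The main algorithm starts from points $\hat x,\hat y\in\Omega$, intended to satisfy $F(\hat x)\le F(\hat y)-\eta\mathbf 1$ with $\eta>0$. It is given a positive bound $\Delta\ge\sum_i(f_i(\hat y)-\min_\Omega f_i)$, and it uses

$$\delta=\frac{\epsilon}{16L},\quad \theta=\frac{\delta\epsilon}8,\quad K=\Big\lceil\frac{30\Delta}{\delta\epsilon}\Big\rceil,\quad \sigma=\frac{\theta}{4GD},\quad M=\Big\lceil3n\ln\frac1\sigma\Big\rceil,$$

$$\gamma=\frac{\theta}{4\sqrt nD},\quad \nu=\Big(\frac{\sigma}{500n^2MK}\Big)^2,\quad T=\min\Big\{\frac{\nu\gamma}L,\ \frac{\theta}{16\sqrt nG},\ \frac{\eta}{5\sqrt nG}\Big\}.$$

These values satisfy (2.2).

**Algorithm 2.2 (Minimization from a dominated pair).**

**Initialization.** Set $\mathcal R=\{\hat y\}$ and let $a_0$ be the projection of $\hat x$ onto $\Omega_T$. If $(a_0;T)$ is not accepted, return $\hat y$.

**For** $k=0,\dots,K-1$:

1. **Localization.** Set $X=\{x\in\Omega_T:\|x-a_k\|\le\delta\}$ and $P=X$, with anchor $a_k$.
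2. **Cutting.** Repeat $M$ times: probe at the centroid $z$ of $P$ to obtain $g$, and replace $P$ by $\{x\in P:g^\top(x-z)\le0\}$.
3. **Update.** Let $a_{k+1}$ be the current anchor.

**Return** $a_k$, with $k$ uniformly distributed in $\{0,\dots,K-1\}$.

When the objectives are convex, we may instead perform a single iteration with $X=\Omega_T$ and return $a_1$. We call this the *convex variant*.

The last algorithm looks for a point dominating $0$, when $\Omega\supseteq[-1,1]^n$. It uses

$$\beta=\frac{\epsilon^2}{16nG},\qquad \alpha=\frac{\beta\epsilon}{32\sqrt nGL},\qquad \bar\rho=\frac{\alpha\beta}{2G}.$$

**Algorithm 2.3 (Sampling).** Given a convex body $V=-V$ in the unit ball, draw $N$ independent uniform points of $V$. For each sample $v$, evaluate the frame $(\alpha v;\bar\rho)$. If, for some samples $v,v'$, this frame is accepted by the list $\{\alpha v'\}$, return $\hat x=\alpha(v-v')$.

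Two features of these algorithms deserve comment.

**Keeping the references.** A probe sees only an objective whose slack is almost zero, and the other objectives may increase unnoticed. Keeping all references bounds them. It also makes $\sum_i r_i$ a potential that never increases, although the algorithm cannot evaluate it.

**Comparing all pairs.** Like the filter of DMS, Algorithm 2.3 compares each point with all the stored ones. Thus $N$ samples test about $N^2$ directions, which is why the exponents are halved.

## 3. A worked example.

Consider problem SP1, used as an illustration in [2]:

$$F(x)=\big((x_1-1)^2+(x_1-x_2)^2,\ (x_1-x_2)^2+(x_2-3)^2\big)^\top,\qquad \Omega=[-1,5]^2.$$

At $z=(1.5,1.5)$ we have $F(z)=(0.25,2.25)$. We probe at $z$ with a very small $T$.

**A first reference.** Let $\mathcal R=\{(5,5)\}$. Since $F(t,t)=((t-1)^2,(t-3)^2)$, the reference step stops near $(4.5,4.5)$, and the levels become approximately $(12.25,2.25)$. Near $z$, acceptance now depends on $f_2$ alone. The normal step recovers the direction of $\nabla f_2(z)=(0,-3)$.

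**A second reference.** Starting instead from $(-1,-1)$, the reference step stops near $(0.5,0.5)$, where $F=(0.25,6.25)$. The normal step recovers the direction of $\nabla f_1(z)=(1,0)$.

Two distant dominated points have thus revealed the cone $\{d:d_1<0<d_2\}$ of common descent directions at $z$. This cone contains no coordinate direction.

## 4. Complexity analysis.

The idea is as follows. If a point near the anchor had large slack in all objectives, the cuts would preserve a small set around it. This is impossible, because the volume of $P$ decreases geometrically. Hence, when the anchor is not $\epsilon$-critical, some level must fall by an amount of order $\epsilon^2$. Assumption 2.1 is in force in Sections 4.1 and 4.2.

### 4.1. Starting from a dominated pair.

Call a probe *regular* if, for the list obtained after Step 1 or 2, every accepted frame $(x;\rho')$ with $x\in[a,z]$ and $0<\rho'\le T$ satisfies $s_i(x)\ge\gamma\rho'$ for all $i$. Regularity is determined before $\xi$ is drawn. The next lemma is proved in Section A.1.

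**Lemma 4.1.** *A probe evaluates $O(n\log(1/\iota))$ points, all in $\Omega$, and ends with an anchor whose frame of radius $T$ is accepted. A regular probe reaches Step 3, and there is an index $i$, depending on $\xi$, such that $b=\rho\nabla f_i(w)/s_i(w)$ satisfies*

$$\|b\|_\infty\ge1/2,\qquad \mathbb E\|g-b\|_1\le48n^2\sqrt\nu.$$

Let $\kappa=0$ in the convex variant and $\kappa=L$ otherwise, so that

$$f_i(y)\ \ge\ f_i(x)+\nabla f_i(x)^\top(y-x)-\kappa\|y-x\|^2/2\qquad(x,y\in\Omega).\tag{4.1}$$

Write $c_X=\kappa\,(\operatorname{diam}X)^2$.

**Lemma 4.2.** *With probability at least $9/10$, at the end of every iteration of Algorithm 2.2, no $q\in X$ satisfies $s_i(q)\ge\theta+c_X$ for all $i$.*

*Proof.* By Lemma 4.1, Markov's inequality, and a union bound over at most $MK$ probes, with probability at least $9/10$ every regular probe has $\|g-b\|_1<\sigma$. Assume this, and suppose that such a $q$ exists at the end of some iteration. Levels never increase, so $s_i(q)\ge\theta+c_X$ holds throughout that iteration.

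We first show that all probes of the iteration are regular. Let $(x;\rho')$ be accepted, with $x\in X$ and $\rho'\le T$. By (4.1),

$$s_i(x)=s_i(q)+f_i(q)-f_i(x)\ \ge\ \theta-\sqrt nD\|\nabla f_i(x)\|_\infty.$$

If $\|\nabla f_i(x)\|_\infty\le2\gamma$, this gives $s_i(x)\ge\theta/2\ge\gamma\rho'$. Otherwise (2.1) gives $s_i(x)\ge2\gamma\rho'-L\rho'^2/2\ge\gamma\rho'$.

Next, let $Q=q+\sigma(X-q)\subseteq X$. Every $q'\in Q$ has slacks at least $3\theta/4+c_X$. Consider one probe, and the index $i$ of Lemma 4.1. Since $\|b\|_\infty\ge1/2$, we have $s_i(w)\le2\rho G$. By (4.1),

$$\nabla f_i(w)^\top(q'-w)\ \le\ s_i(w)-s_i(q')+c_X/2\ \le\ 2TG-3\theta/4-c_X/2.\tag{4.2}$$

We claim that

$$\nabla f_i(w)^\top(w-z)\ \le\ 2TG+c_X/2.\tag{4.3}$$

After a reference step, $w=z$ and this is clear. After a contraction step, $w-a=\tau(z-a)$ and $\rho=\tau T$. Then (4.1) and $s_i(a)\ge0$ give

$$\tau\nabla f_i(w)^\top(z-a)\ \ge\ s_i(a)-s_i(w)-\tau^2c_X/2\ \ge\ -2\tau TG-\tau^2c_X/2.$$

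Dividing by $\tau$ and using $z-w=(1-\tau)(z-a)$ proves (4.3).

Adding (4.2) and (4.3) yields $\nabla f_i(w)^\top(q'-z)\le4TG-3\theta/4\le-\theta/2$. Since $\rho/s_i(w)\ge1/(2G)$, it follows that $b^\top(q'-z)\le-\sigma D$, and hence $g^\top(q'-z)<0$. Thus $g\ne0$ and every cut preserves $Q$.

By Grünbaum's theorem [4], each side of a hyperplane through the centroid of a convex body holds at most a fraction $1-\exp(-1)$ of its volume. Therefore $\sigma^n\le(1-\exp(-1))^M$, which contradicts the choice of $M$. □

**Theorem 4.3.** *Let Assumption 2.1 hold, and set $\Lambda=\log(2+n+L+G+D+\Delta+\epsilon^{-1}+\eta^{-1})$. Algorithm 2.2 makes*

$$O\big(n^2(1+L\Delta\epsilon^{-2})\Lambda^2\big)$$

*evaluations, and its convex variant makes $O(n^2\Lambda^2)$, with absolute constants. The initial frame is accepted if $F(\hat x)\le F(\hat y)-\eta\mathbf 1$. Whenever it is accepted, the point returned dominates $\hat y$, and it is $\epsilon$-critical with probability at least $4/5$.*

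*Proof.* The counts follow from Lemma 4.1, since $M=O(n\Lambda)$ and $\log(1/\iota)=O(\Lambda)$. Projection onto $\Omega_T$ moves a point of $\Omega$ by at most $3\sqrt nT$. So the initial frame lies within $4\sqrt nT<\eta/G$ of $\hat x$, which proves the second claim. Every anchor is accepted and therefore dominates $\hat y$.

Assume the event of Lemma 4.2. Let $a$ be an anchor with $\chi(a)>\epsilon$, let $d$ attain $\chi(a)$, and let $q$ be the projection of $a+\delta d$ onto $\Omega_T$. Then $\|q-a\|\le\delta$ and

$$s_i(q)\ \ge\ s_i(a)+\delta\epsilon-L\delta^2/2-3\sqrt nTG\ \ge\ \tfrac{27}{32}\delta\epsilon\qquad\text{for all } i.\tag{4.4}$$

In the convex variant, (4.4) with $a=a_1$ contradicts Lemma 4.2, so $a_1$ is $\epsilon$-critical.

In the general case, apply (4.4) to $a=a_k$ at the start of iteration $k$. At its end, some slack of $q$ is less than $\theta+4L\delta^2=\frac{12}{32}\delta\epsilon$. Thus $\sum_ir_i$ has fallen by more than $\delta\epsilon/3$. Its total decrease is at most $\Delta$, so this happens for at most $3\Delta/(\delta\epsilon)\le K/10$ indices $k$. The overall probability of failure is at most $1/10+1/10$. □

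### 4.2. Finding a point that dominates the start.

Here $\Omega\supseteq[-1,1]^n$ and $A_i=\nabla f_i(0)$. If $\chi(0)>\epsilon$, then $\|A_i\|>\epsilon$ for all $i$.

**Lemma 4.4.** *Let $\chi(0)>\epsilon$. Any point returned by Algorithm 2.3 satisfies $F(\hat x)\le F(0)-4L\alpha^2\mathbf 1$.*

*Suppose also that there are a set $I$ of $k\ge1$ indices, a vector $d\in V$, and numbers $h\ge\epsilon/4$ and $h_i\ge\epsilon^2/(8G)$ for $i\notin I$, such that for all $v\in V$:*

*(a) $A_i^\top d\le-h$ for $i\in I$, and $\min_{i\in I}(-A_i^\top v)\le12h$;*

*(b) $A_i^\top d\le-h_i$ and $|A_i^\top v|\le5h_i$ for $i\notin I$.*

*Then a point is returned with probability at least $19/20$ when $N\ge C(G/\epsilon)^{(k-1)/2}$, where $C$ depends only on $m$ and $n$.*

*Proof.* If $(\alpha v;\bar\rho)$ is accepted by $\{\alpha v'\}$, then (2.1), $\|\nabla f_i(\alpha v)\|\ge\epsilon/2$, and $\bar\rho\le\alpha$ give

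$$f_i(\alpha v')-f_i(\alpha v)\ \ge\ \frac{\bar\rho\epsilon}{2\sqrt n}-\frac{L\alpha^2}2=7.5L\alpha^2.$$

Taylor's theorem at $0$ gives $f_i(\hat x)-f_i(0)\le f_i(\alpha v)-f_i(\alpha v')+3L\alpha^2$. This proves the first claim.

Conversely, suppose that two samples satisfy

$$A_i^\top(v-v')\le-\beta\qquad\text{for all } i.\tag{4.5}$$

Then $f_i(\alpha v+\bar\rho e)-f_i(\alpha v')\le G\bar\rho-\alpha\beta+L\alpha^2<0$ for all $e\in E$, and a point is returned. It remains to produce such samples.

Set $h_i=h$ for $i\in I$. By (a), the minimax theorem, and the symmetry of $V$, there are convex weights $\lambda_i$, $i\in I$, with $|\sum_i\lambda_iA_i^\top v|\le12h$ on $V$. Fix $i_*\in I$ with $\lambda_{i_*}\ge1/m$. Partition $V$ into cells by rounding:

- $\sum_i\lambda_iA_i^\top v$, and each $A_i^\top v$ with $i\in I\setminus\{i_*\}$, to intervals of length $h/(4mn)$;
- each $A_i^\top v$ with $i\notin I$, to intervals of length $h_i/(2n)$.

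The number of cells is at most some integer $J=O((G/\epsilon)^{k-1})$. On a cell, every $A_i^\top v$, including the one with $i=i_*$, varies by at most $h_i/(2n)$.

Let $V'=(1-1/n)V$. Both $V'$ and $V'+d/n$ lie in $V$ and have at least a quarter of its volume. We may therefore generate each sample so that, with probability $1/4$, it has the form $\tilde v+cd/n$, where $\tilde v$ is uniform in $V'$ and $c\in\{0,1\}$ is an independent fair coin.

Set $j=\lceil2\sqrt J\rceil$. Among $4j$ samples, at least $j$ have this form with probability at least $1/2$. By Maclaurin's inequality, the probability that $j$ independent points $\tilde v$ lie in distinct cells is at most

$$j!\binom Jj J^{-j}\ \le\ \exp\Big(-\frac{j(j-1)}{2J}\Big)\ \le\ \exp(-1).$$

The first pair sharing a cell has different coins with probability $1/2$. In that case, suitably ordered, it satisfies $A_i^\top(v-v')\le-h_i/(2n)\le-\beta$ for all $i$. So a group of $4j$ samples achieves (4.5) with probability above $1/7$, and twenty groups suffice. □

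### 4.3. Upper bounds.

**Theorem 4.5.** *There are dominance algorithms with the following numbers of evaluations.*

*(i) For $\epsilon\le L$, the class $\mathcal U(L,R,\eta)$ is solved with*

$$O\big(n^2(1+mL^2R^2\epsilon^{-2})\log^2(2+m+n+L+R+\eta^{-1}+\epsilon^{-1})\big).$$

*(ii) The class $\mathcal U(L,R,\eta)$ is solved by descent with $O\big(\epsilon^{-(m-2)/2}\log\frac1\epsilon+\epsilon^{-2}\log^2\frac1\epsilon\big)$.*

*(iii) The class $\mathcal C(L,G)$ is solved by descent with $O\big(\epsilon^{-(m-1)/2}+\epsilon^{-2}\log^2\frac1\epsilon\big)$, and its convex members with $O(\epsilon^{-(m-1)/2})$.*

*The constant in (i) is absolute. In (ii) and (iii), $\epsilon\to0$ and the constants depend on $m$, $n$, and the class.*

*Proof.* (i) Each $f_i$ has a minimizer in the ball of radius $R$, so $\|\nabla f_i(x)\|\le L(\|x\|+R)$. Take $\hat x=0$, $\hat y=Re_1$, and $\Delta=2mLR^2$. Apply Theorem 4.3 on the box $[-R',R']^n$ with $R'=R+K\delta+1$, noting that $K\delta$ does not depend on the box. The anchors stay within $K\delta$ of $0$, where the box does not affect $\chi$.

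(iii) Run Algorithm 2.3 with $V$ the unit ball. If it finds no point, return $0$. Otherwise run Algorithm 2.2, or its convex variant, with $\hat y=0$, margin $4L\alpha^2$, and $\Delta=mGD$.

If $\chi(0)>\epsilon$, Lemma 4.4 applies with $k=m$, $h=\chi(0)$, and $d$ attaining $\chi(0)$. The probability of failure is then at most $1/20+1/5$. If $\chi(0)\le\epsilon$, either $0$ is returned, which is correct, or the initial frame is accepted and Theorem 4.3 applies.

(ii) Work on the box $[-R-1,R+1]^n$, with a gradient bound $G$ that is independent of $\epsilon$. Points dominating $0$ lie in the ball of radius $R$, where the box does not affect $\chi$. We proceed as in (iii), changing only the sampling, and we may assume $\chi(0)>\epsilon$.

First probe at $z=a=0$, with $\mathcal R=\{Re_1\}$, $\gamma=\epsilon/(2\sqrt n)$, $\sqrt\nu=\epsilon/(32000n^2G)$, and $T=\min\{1/4,\nu\gamma/L,\eta/(2G)\}$. The frame is accepted, and the probe is regular by (2.1). Let $u=g/\|g\|$, or $u=e_1$ if $g=0$. By Lemma 4.1 and Markov's inequality, with probability at least $19/20$ some index $i$ satisfies

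$$\big\|u-A_i/\|A_i\|\big\|\ \le\ 4\|g-b\|\ \le\ \epsilon/(8G).\tag{4.6}$$

Now run Algorithm 2.3, with $N$ as in Lemma 4.4 for $k=m-1$, on each body

$$V_\omega=\{v:\|v\|\le1,\ |u^\top v|\le\omega\},$$

where $\omega$ ranges over the powers of $2$ in $[\epsilon/(4G),1]$. We show that one of these bodies satisfies (a) and (b), with $I$ the set of indices other than $i$.

Let $v_*$ attain

$$H=\max\Big\{\min_{j\in I}(-A_j^\top v):\ \|v\|\le1,\ u^\top v\le0\Big\}.$$

By (4.6), a direction attaining $\chi(0)$ is feasible here, so $\epsilon<H\le G$. Set

$$d=\frac{v_*}2-\frac{H}{4G}u,\qquad h=\frac H4,\qquad \zeta=-u^\top d\in\Big[\frac{\epsilon}{4G},\frac34\Big],$$

and choose $\omega$ with $\zeta\le\omega<2\zeta$. Then $d\in V_\omega$ and $A_j^\top d\le-h$ for $j\in I$. For $v\in V_\omega$, the vector $(v+2d)/3$ is feasible in the definition of $H$. Hence $\min_{j\in I}(-A_j^\top v)\le3H=12h$, which gives (a).

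The error in (4.6) is at most $\zeta/2$. So (b) holds with $h_i=\zeta\|A_i\|/2\ge\epsilon^2/(8G)$. The total probability of failure is at most $1/20+1/20+1/5<1/3$. □

## 5. Lower bounds.

The hard problems hide a thin cone in a random position. The next lemma is proved in Section A.2.

**Lemma 5.1.** *Let $k\ge2$ and $l\ge4k$. There is $c=c(k,l)>0$ such that, for each $t\in(0,1]$, some random $k\times l$ matrix $B$ has the following properties.*

*(a) For each fixed $v\ne0$, the probability that $Bv\le0$ or $Bv\ge0$ is at most $t^{k-1}/c$.*

*(b) For each fixed closed orthant $O$, with probability at least $5/6$, $\|B\|\le1$ and there is $d\in O$ with $\|d\|\le1$ and $Bd\le-ct\mathbf 1$.*

**Theorem 5.2.** *Fix $m$ and $n\ge4m$, and let $\epsilon\to0$.*

*(i) If $m\ge2$, a dominance algorithm that solves the linear members of $\mathcal C(L,G)$ needs $\Omega(\epsilon^{-(m-1)})$ comparisons and $\Omega(\epsilon^{-(m-1)/2})$ evaluations.*

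*(ii) If $m\ge3$, $L\ge14$, $R\ge12$, and $\eta\le6$, a dominance algorithm that solves $\mathcal U(L,R,\eta)$ by descent needs $\Omega(\epsilon^{-(m-2)})$ comparisons and $\Omega(\epsilon^{-(m-2)/2})$ evaluations.*

*Proof.* Since $N$ points form fewer than $N^2$ pairs, it suffices to bound the number $N_c$ of comparisons. In each part we define problems $F^B$ that belong to the class when $\|B\|\le1$. We run the algorithm on $F^0$, obtaining at most $N_c$ compared pairs and an output $\bar x$, all independent of $B$. With the same random choices, the run on $F^B$ is identical unless one of these pairs receives a different answer.

(i) Take $(k,l)=(m,n)$, $t=2\epsilon/(cG)$, and $F^B(x)=GBx$. Under $F^0$ no point dominates another. By Lemma 5.1(a), a given pair receives a different answer with probability at most $t^{m-1}/c$.

Let $O$ be an orthant such that $d_j\bar x_j\le0$ for all $j$ and all $d\in O$. Its vectors of norm at most $1$ are feasible steps from $\bar x$. On the event of Lemma 5.1(b), therefore, $\chi(\bar x)\ge Gct>\epsilon$.

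So, with probability at least $5/6-N_ct^{m-1}/c$, the problem $F^B$ is in the class and the algorithm fails on it. This probability cannot exceed $1/3$, whence $N_c\ge ct^{-(m-1)}/2$.

(ii) Take $(k,l)=(m-1,n-1)$ and $t=5\epsilon/c$. With $s_+=\max\{s,0\}$, define

$$p(x)=\|x\|^2-x_1,\qquad \varphi(x)=(1-\|x\|^2)_+^2\,(x_2,\dots,x_n)^\top,$$

$$f_1(x)=-p(x)+2(\|x\|-3)_+^2,\qquad (f_2,\dots,f_m)^\top(x)=p(x)\mathbf 1+B\varphi(x).$$

Suppose $\|B\|\le1$. The components of $B\varphi$ are continuously differentiable, vanish outside the unit ball, and have Hessians of norm at most $12$ inside it. Hence all gradients are $14$-Lipschitz. Also $F^B(0)=0$. For $s=\|y\|\ge12$ we have $f_1(y)\ge s^2-13s+18\ge6$, and the other objectives are at least $132$. Thus $F^B$ is in the class.

We compare the answers under $F^0$ and $F^B$ for a pair $x,y$. If $\varphi(x)=\varphi(y)$, they agree. Otherwise one of the points, say $x$, has norm less than $1$, and there are two cases.

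- If $\|y\|\ge3$, then $f_i(x)\le3<6\le f_i(y)$ for all $i\ge2$, in both problems. Since $f_1$ does not involve $B$, the answers agree.
- If $\|y\|<3$, neither point dominates the other under $F^0$. If $x$ dominates $y$ under $F^B$, the first objective gives $p(x)\ge p(y)$, and the others then give $B(\varphi(x)-\varphi(y))\le0$. The reverse dominance gives $B(\varphi(x)-\varphi(y))\ge0$.

So the event that $\|B\|\le1$ and the answers differ has probability at most $t^{m-2}/c$. Add $(\bar x,0)$ to the compared pairs. No point dominates $0$ under $F^0$, so if all answers agree, $\bar x$ does not dominate $0$ under $F^B$.

Finally, let $d$ be given by Lemma 5.1(b) for the positive orthant, and note that $ct\le1$. The vector $\frac12(-ct/2,d)$ has norm less than $1$, and every objective has derivative at most $-ct/4$ along it at $0$. Hence $\chi(0)>\epsilon$, and returning $0$ is also a failure. As in (i), $N_c+1\ge ct^{-(m-2)}/2$. □

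Theorems 4.5 and 5.2 together give the optimal costs.

**Corollary 5.3.** *Fix $m$ and $n\ge4m$, and let $\epsilon\to0$.*

*(i) If $m\ge6$, the optimal cost of solving $\mathcal C(L,G)$ is $\Theta(\epsilon^{-(m-1)/2})$ evaluations and $\Theta(\epsilon^{-(m-1)})$ comparisons. For its convex members this holds for all $m\ge2$.*

*(ii) If $m\ge6$, $L\ge14$, $R\ge12$, and $\eta\le6$, the optimal cost of solving $\mathcal U(L,R,\eta)$ by descent is of order $\epsilon^{-(m-2)/2}$ evaluations, up to a factor $O(\log^2\frac1\epsilon)$.*

*(iii) An algorithm that solves $\mathcal C(L,G)$ and compares each point with at most $N_0$ earlier points needs $\Omega(\epsilon^{-(m-1)}/N_0)$ evaluations.*

Part (iii) shows what a list is worth. To attain the cost in (i), some points must be compared with $\Omega(\epsilon^{-(m-1)/2})$ others. A method that keeps a single iterate and a bounded poll set, as in [2, Algorithm 2.4], has $N_0=O(1)$. It needs at least the square of that cost, in order of magnitude.

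## 6. Conclusions.

Using only Pareto dominance does not by itself make the exponent of $1/\epsilon$ grow with the number of objectives. One dominated pair brings it down to $2$, and in the unconstrained case a compact level set supplies such a pair. When the starting point must be improved, compactness is worth exactly one objective: for $m\ge6$ and $n\ge4m$, the exponent is $(m-2)/2$, against $(m-1)/2$ under bound constraints.

The results concern the return of one critical point, not the approximation of the whole front. We do not claim that the exponent $2$ is optimal in fixed dimension, and the nonconvex bounds need not match for $m\le5$. The algorithms use exact comparisons at small scales and exact centroids, so a practical version remains to be developed. They suggest that a search step for DMS could make use of the points that its filter discards.

## Appendix A.

### A.1. Proof of Lemma 4.1.

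Each bisection has $O(\log(1/\iota))$ steps, because $\iota\le\nu$. Steps 1 and 2 evaluate at most one frame per bisection step, and Step 3 performs $n+1$ bisections on single points. Since $\|v_j-e\|_1\le1/4$, the points of Step 3 lie within $2.5T$ of $w\in\Omega_T$. All other points are feasible by convexity and the definition of $\Omega_T$. The claim about the anchor holds by construction.

Now let the probe be regular. In a contraction step, the frame at $\tau_0$ lies within $\tau_0D$ of $a$. Its slacks are at least $\gamma T-G\tau_0D>0$, so it is accepted and Step 3 is reached.

Write $b_i=\rho\nabla f_i(w)/s_i(w)$ and $\pi(v)=\max_ib_i^\top v$. Since $L\rho^2\le\nu\gamma\rho\le\nu s_i(w)$, Taylor's theorem gives, whenever $w+\rho v\in\Omega$,

$$\Big|\frac{s_i(w+\rho v)}{s_i(w)}-1+b_i^\top v\Big|\ \le\ \frac\nu2\|v\|^2.\tag{A.1}$$

The frame $(w;\rho)$ is accepted, so $\|b_i\|_\infty\le1+\nu/2$ for all $i$.

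In both Steps 1 and 2, the rejection at $\tau'$ implies that some index $i_0$ satisfies

$$s_{i_0}(w+\rho e)\ \le\ GD\iota=\nu\gamma\tau_0T\ \le\ \nu s_{i_0}(w).$$

By (A.1), $\pi(e)\ge1-3\nu/2$. Consequently $0.7\le\pi(v_j)\le1.3$ for all $j$.

For $t\in[1/2,2]$ we have $\|v_j/t\|\le2.5$. By (A.1), acceptance of $w+\rho v_j/t$ implies $\pi(v_j)\le t+7\nu$, and rejection implies $\pi(v_j)\ge t-7\nu$. Hence $|t_j-\pi(v_j)|\le8\nu$. So $g$ is within $16n\sqrt\nu$, in the $\ell_1$ norm, of the vector $\tilde g$ with components $\tilde g_j=(\pi(v_j)-\pi(v_0))/\sqrt\nu$.

Let $i$ be the first index attaining $\pi(v_0)$, and put $b=b_i$. Then $\|b\|_\infty\ge0.7/1.25\ge1/2$.

The remaining step adapts [6, Section 3.1]. Fix all components of $\xi$ except $\xi_j$, and regard $\pi(v_0)$ as a function $\phi(\xi_j)$. It is convex, with slopes in $[-2,2]$, and $\phi'(\xi_j)$ is the $j$th component of $b$ almost everywhere. Therefore, almost everywhere,

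$$0\ \le\ \tilde g_j-\phi'(\xi_j)\ \le\ \phi'(\xi_j+\sqrt\nu)-\phi'(\xi_j).$$

The integral of the right-hand side over $[0,1/(8n)]$ is at most $4\sqrt\nu$, so its mean is at most $32n\sqrt\nu$. Summing over $j$ gives $\mathbb E\|g-b\|_1\le(32n^2+16n)\sqrt\nu\le48n^2\sqrt\nu$. □

### A.2. Proof of Lemma 5.1.

Let $Z$ be a $k\times l$ matrix with independent standard normal entries, and let $\Pi=\mathbf 1\mathbf 1^\top/k$. We take

$$B=(I-\Pi+t\Pi)Z/C_1,$$

with $C_1$ chosen below.

(a) The vector $Bv$ is a positive multiple of $y+t\xi\mathbf 1/\sqrt k$. Here $y$ is standard normal in the hyperplane $\mathbf 1^\perp$, and $\xi$ is an independent standard normal scalar. The components of $y$ sum to zero, so $Bv\le0$ or $Bv\ge0$ forces $\|y\|_\infty\le\sqrt k\,t|\xi|$. Since $y$ has a bounded density in a space of dimension $k-1$, this has probability $O(t^{k-1}\mathbb E|\xi|^{k-1})$.

(b) By symmetry, we may assume that $O$ is the positive orthant. Wendel's theorem [16] states that $l$ independent standard normal vectors in $\mathbb R^k$ lie in a common half-space through the origin with probability

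$$2^{1-l}\sum_{j<k}\binom{l-1}{j}.$$

This is nonincreasing in $l$. At $l=4k$, Chebyshev's inequality and symmetry bound it by $(4k-1)/(8(k+\frac12)^2)\le7/50<1/6$.

Outside this event, $\min_{\|u\|=1}\|(Z^\top u)_-\|>0$, where the subscript denotes the negative part. We can thus choose $c_1,C_1>0$ such that, with probability at least $5/6$, this minimum is at least $c_1$ and $\|Z\|\le C_1$. In that case $\|B\|\le1$.

For convex weights $\lambda$, we have $\|(I-\Pi+t\Pi)\lambda\|\ge t/\sqrt k$. The minimax theorem then gives

$$\max_{d\ge0,\ \|d\|\le1}\ \min_i\,(-Bd)_i=\min_\lambda\|(B^\top\lambda)_-\|\ \ge\ \frac{c_1t}{C_1\sqrt k}.$$

Both claims hold for a sufficiently small $c$. □
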